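# Regularized learning from functional data beyond Hilbert output spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-weighted spectral algorithms for functional outputs are analyzed in a Hilbert norm, although the predictor they return makes no reference to that norm. We ask what the same predictor achieves in a Banach norm, such as the supremum norm for curves and images. The answer depends on the kernel in a way that its eigenvalues do not reveal. For Matérn kernels of any smoothness, in any finite dimension and for every input distribution, the minimax rate of the Hilbert theory persists in every separable Banach space up to logarithmic factors. We assume only a source condition and a square-root law for the noise. For other kernels with the same eigenvalue decay, no estimator attains this rate. On an interval, half-integer Matérn kernels lose no logarithm and are universally consistent in every separable Banach space. In contrast, an infinitely smooth kernel on an interval is universally consistent only in spaces isomorphic to a Hilbert space.

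## 1 Introduction

In regression under covariate shift, one observes an i.i.d. sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n\subset X\times Y$ whose inputs follow a source distribution $p$. The regression function $f^*(x)=\mathbb E(y\mid x)$ is to be approximated in the Bochner space $L_2(q,Y)$ of a target distribution $dq=\beta\,dp$. For functional data, $Y$ is a space of curves or images.

Holzleitner et al. (2026) proved optimal rates for importance-weighted spectral regularization when $Y$ is a Hilbert space. Their work joins the vector-valued theory of Caponnetto and De Vito (2007) and Meunier et al. (2024) to the covariate shift analysis of Gizewski et al. (2022). Their representer theorem writes the predictor as $\sum_i\alpha_i(x)y_i$, with scalar coefficients that depend only on the inputs. The inner product of $Y$ therefore enters the proofs but not the algorithm. Do the guarantees survive if the error of a predicted curve is its largest deviation, or its $L_1$ norm?

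Banach-valued outputs have been treated by Nadaraya–Watson estimators, whose coefficients are nonnegative (Ferraty et al., 2011; Chowdhury and Chaudhuri, 2020), and by changing the optimization problem (Zhang and Zhang, 2013). For holomorphic operators, the bounds of Adcock et al. (2024) lose $1/2$ in the exponent on passing from Hilbert to Banach outputs. The coefficients of spectral algorithms have both signs, and the general way of bounding their absolute values loses the square root of the effective dimension.

Better bounds are known in special situations. They include equivalent kernels for regular designs (Silverman, 1984), Lebesgue constants for quasi-uniform points (Hangelbroek et al., 2010), and spline projections with arbitrary knots but Lebesgue measure (Shadrin, 2001). None of these covers an arbitrary weighted design, and under covariate shift the weights may vanish or oscillate freely. We are not aware of earlier distribution-free results at the optimal rate for spectral algorithms in Banach norms.

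**Main contributions.**

- For every Matérn kernel on $\mathbb R^d$ and every weighted design, taking absolute values of the smoother's entries gives an operator of at most logarithmic norm. For half-integer smoothness on the line, the norm is bounded (Theorem 1).
- We deduce the optimal rate in every separable Banach space, up to logarithms (Theorem 4, Corollary 5). In the half-integer case on the line, we obtain the exact rate and universal consistency (Theorem 6).
- Source and eigenvalue conditions alone do not suffice. For a suitable kernel, the minimax rate in $C[0,1]$ is polynomially slower (Theorem 7).
- Already on $[0,1]$, universal consistency of the Gaussian, Cauchy or inverse multiquadric kernel characterizes Hilbert space (Theorem 8). These are three of the four kernels used by Holzleitner et al. The fourth, the exponential kernel, is a Matérn kernel.

**Organization of the paper.** Section 2 fixes notation, and Section 3 proves the stability theorem. Section 4 contains the learning rates and the lower bound. Section 5 treats smooth kernels. The lemmas are proved in Section 6.

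## 2 Preliminaries

Let $X$ be a compact metric space and $Y\ne\{0\}$ a real separable Banach space. We write $\|\cdot\|_\mu$ for the norm of $L_2(\mu,Y)$. Let $k$ be a continuous kernel with $k(x,x)\le\kappa^2$, reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. It is *universal* if $\mathcal H$ is dense in $C(X)$. As in the theorems of Holzleitner et al., the weight $\beta$ is known and $\beta\le b$.

For a finite measure $\mu$, put $C_\mu=\int\phi(x)\otimes\phi(x)\,d\mu(x)$. Define
$$\hat q=\frac1n\sum_{i=1}^n\beta(x_i)\delta_{x_i},\qquad C=C_q,\qquad \hat C=C_{\hat q},\qquad \mathcal N(\lambda)=\operatorname{Tr}\,C(C+\lambda)^{-1}.$$
Let $L$ be the integral operator of $k$ on $L_2(q)$. The singular values of an operator $T$ are denoted by $\mathsf s_n(T)$.

**Definition.** A bounded operator $T$ on $\mathcal H$ has the kernel $T(x,x')=\langle\phi(x),T\phi(x')\rangle$. Its *absolute norm* $[T]_\mu$ is the norm on $L_2(\mu)$ of the integral operator with kernel $|T(x,x')|$.

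By the triangle inequality, the kernel $T(x,x')$ acts on $L_2(\mu,Y)$ with norm at most $[T]_\mu$, for every $Y$. Absolute values do not change Hilbert–Schmidt norms, and $T_1C_{\mu'}T_2$ has the kernel $\int T_1(x,z)T_2(z,x')\,d\mu'(z)$. Hence
$$[T]_\mu\le\|C_\mu^{1/2}TC_\mu^{1/2}\|_{HS},\qquad [T_1C_{\mu'}T_2]_\mu\le[T_1]_\mu[T_2]_\mu\quad\text{if }\mu'\le\mu.\tag{1}$$

**Definition.** A *regularization family* consists of functions $g_\lambda$ with $|g_\lambda(t)|\le c/\lambda$ and $|1-tg_\lambda(t)|\le c(\lambda/t)^{\nu_0}$, for some $c,\nu_0>0$.

Our upper bounds use *iterated Tikhonov regularization of order $m$*, given by $g_\lambda(t)=\sum_{j=0}^{m-1}\lambda^j(t+\lambda)^{-j-1}$. The predictor of Holzleitner et al. is
$$\hat f_{\mathbf z,\lambda}(x)=\frac1n\sum_{i=1}^n\beta(x_i)\,g_\lambda(\hat C)(x,x_i)\,y_i,\tag{2}$$
and this formula makes sense in any $Y$. Given a deterministic sequence $\lambda_n\to0$, we call (2) *universally consistent in $Y$* if $\|\hat f_{\mathbf z,\lambda_n}-f^*\|_q\to0$ in probability whenever $\beta$ is bounded and $\mathbb E_q\|y\|^2<\infty$.

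**Definition.** A *Matérn kernel* of smoothness $\nu>0$ on $X\subset\mathbb R^d$ is a translation-invariant kernel with Fourier transform proportional to $(\gamma^2+|\xi|^2)^{-s}$, where $\gamma>0$ and $s=\nu+d/2$. We speak of the *Markov case* if $d=1$ and $s$ is an integer.

Matérn kernels are universal, and $\nu=1/2$ gives the exponential kernel. In the Markov case, $k(x,x')$ is $e^{-\gamma|x-x'|}$ times a polynomial of degree $s-1$ in $|x-x'|$.

## 3 Stability of the Algorithm for Matérn Kernels

**Theorem 1.** *Let $k$ be a Matérn kernel on a compact set $X\subset\mathbb R^d$. Let $\mu,\rho$ be finite measures on $X$ with $C_\rho\le I+C_\mu$, and put $G=(I+C_\mu)^{-1}$.*

*(i) We have $[G]_\rho\le c\log(2+\rho(X))$, where $c$ depends only on $k$, $d$ and the diameter of $X$.*

*(ii) In the Markov case, $[G]_\rho\le9s^{5/2}$.*

We need two lemmas. The *corners* of an $N\times N$ matrix $A$ are the submatrices $A^{(t)}=(A_{ij})_{i>t,\,j\le t}$. The first lemma is a time-varying analogue of the inequality of Boyd and Doyle (1987) between the peak and mean-square gains of a linear system of finite order.

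**Lemma 2.** *If all corners of $A$ have rank at most $s$ and norm at most $1$, then the matrix $(|A_{ij}|\mathbf 1_{i>j})$ has norm at most $4s^{5/2}$.*

**Lemma 3.** *Let $\mathcal H=H^s(\mathbb R^d)$, with squared norm $\int(1+|\xi|^2)^s|\hat f|^2$ and $s=\nu+d/2$. Fix a real $\chi_0\in C_c^\infty(\mathbb R^d)$ and $h_0>0$. For $x_0\in\mathbb R^d$ and $0<h\le h_0$, let $M$ be multiplication by $\chi=\chi_0((\cdot-x_0)/h)$ on $\mathcal H$. Define $B_0=I$ and $B_{j+1}=B_jM-M^*B_j$. There are $c$ and $n_0$, independent of $x_0$ and $h$, such that:*

*(a) $\mathsf s_n(B_j)\le cn^{-j/d}$ for $n\ge n_0$ and $1\le j\le d$;*

*(b) $\sup|\chi f|\le ch^\nu\|f\|_{\mathcal H}$ on a closed subspace of codimension at most $n_0$.*

Iterated commutators are a classical way to localize inverses (Beals, 1977; Jaffard, 1990). They are useful here because the unknown measure cancels from them.

**Proof of Theorem 1.** Let $S:\mathcal H\to L_2(\rho)$ be the inclusion. By hypothesis $\|SG^{1/2}\|\le1$. Hence the operator $A=SGS^*$, whose kernel is $G(x,x')$, has norm at most $1$.

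(i) After rescaling, we may work in the space $\mathcal H$ of Lemma 3. This does not change $G(x,x')$ on $X$, because the closed span of $\phi(X)$ is invariant under $C_\mu$.

Put $\mathcal DT=MT-TM^*$. Since $M^*\phi(x)=\chi(x)\phi(x)$, the kernel of $\mathcal DT$ is $(\chi(x)-\chi(x'))T(x,x')$. Both $C_\mu M$ and $M^*C_\mu$ represent the form $\int\chi fg\,d\mu$. Therefore
$$\mathcal DG=G\big[(I+C_\mu)M-M^*(I+C_\mu)\big]G=GB_1G.$$
Direct expansion also gives
$$\mathcal D(T_1B_jT_2)=(\mathcal DT_1)B_jT_2-T_1B_{j+1}T_2+T_1B_j(\mathcal DT_2).$$
Thus $\mathcal D^dG$ is a linear combination of products $GB_{j_1}G\cdots B_{j_l}G$ with $j_1+\dots+j_l=d$. The coefficients depend only on $d$. We apply Lemma 3(a), the bounds $\|G\|\le1$ and $\|SG^{1/2}\|\le1$, and the singular value inequalities for sums and products. They give
$$\mathsf s_n\big(S(\mathcal D^dG)S^*\big)\le c/n\qquad(n\ge n_1),\tag{3}$$
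with $c,n_1$ independent of $\mu,\rho,x_0,h$.

Enclose $X$ in a half-open cube of side $h_0$ and divide it dyadically. Call two cubes of the same generation *adjacent* if their closures meet. Choose $\chi_0$ equal to $1$ on the unit cube and supported in the interior of its concentric triple.

If $Q,Q'$ have side $h$ and are not adjacent, we can take $\chi=1$ on $Q$ and $\chi=0$ on $Q'$. Then
$$\mathbf 1_QA\mathbf 1_{Q'}=\mathbf 1_QS(\mathcal D^dG)S^*\mathbf 1_{Q'}.$$
The first $n_1$ singular values of this block are at most $1$, and the others obey (3). Hence
$$\|\mathbf 1_QA\mathbf 1_{Q'}\|_{HS}\le c.\tag{4}$$

Let $J$ be the first generation whose side $h$ satisfies $h^{2\nu}\rho(X)\le1$. For $Q$ in this generation, Lemma 3(b) writes $\mathbf 1_QS$ as an operator of rank at most $n_0$ plus one of Hilbert–Schmidt norm at most $ch^\nu\rho(Q)^{1/2}\le c$. Since $\|GS^*\|\le1$ and $\|A\|\le1$, inequality (4) holds for all pairs in generation $J$.

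Now $X\times X$ is covered by products $Q\times Q'$ of two kinds: adjacent pairs of generation $J$, and non-adjacent pairs of generation at most $J$ with adjacent parents. In each generation, a cube has at most $6^d$ partners. By (4), each generation contributes a bounded amount to $[G]_\rho$. Finally, $J+1\le c\log(2+\rho(X))$.

(ii) Suppose first that $\mu$ is supported in $\{x_1<\dots<x_N\}$, with diagonal matrix of masses $D\ge0$. Let $K$ be the Gram matrix. Then
$$(G(x_i,x_j))_{i,j}=(K^{-1}+D)^{-1}.$$
For $x>x'$, the kernel $k(x,x')$ is a sum of $s$ products of a function of $x$ and a function of $x'$. So the corners of $K$ have rank at most $s$. This semiseparable structure is familiar from fast algorithms (Andersen and Chen, 2020).

Adding a diagonal matrix does not change the corners. Inverting a positive definite matrix preserves their ranks, because $(K^{-1})_{21}=-(K^{-1})_{22}K_{21}K_{11}^{-1}$. Hence the corners of $(G(x_i,x_j))$ have rank at most $s$. By weak approximation of $\mu$, this holds for every $\mu$ and every ordered finite set of points.

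If $\rho$ is finitely supported, we apply Lemma 2 to both triangular parts of $A$ and add the diagonal. This gives $[G]_\rho\le(1+8s^{5/2})\|A\|$. For general $\rho$, round the points of $X$ to a fine finite net. Both sides of the inequality converge, since $G(x,x')$ is uniformly continuous. ∎

## 4 Learning Rates and Error Bounds

**Assumption 1 (Source condition).** For some $r>0$ and $u\in L_2(q,Y)$, we have $f^*=L^{r+1/2}u$.

The operator $L^{r+1/2}$ is Hilbert–Schmidt, so it acts on $L_2(q,Y)$ for every $Y$. For Hilbert $Y$, this is the Hölder source condition of Holzleitner et al. Identities valid $q$-almost everywhere suffice, because a $q$-null set is almost surely $\hat q$-null.

**Assumption 2 (Noise).** The errors $\varepsilon_i=y_i-f^*(x_i)$ satisfy, for all real $a_1,\dots,a_n$,
$$\mathbb E\Big(\Big\|\sum_ia_i\varepsilon_i\Big\|^2\,\Big|\,x_1,\dots,x_n\Big)\le\sigma^2\sum_ia_i^2.$$

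This holds for bounded noise in spaces of type 2. It holds in every $Y$ when the error is a bounded scalar function of $x$ times an independent centered Gaussian element, for example Brownian motion in $C[0,1]$.

**Assumption 3 (Eigenvalues).** The eigenvalues of $L$ satisfy $\mu_i\lesssim i^{-\mathbf b}$ for some $\mathbf b>1$, so that $\mathcal N(\lambda)\lesssim\lambda^{-1/\mathbf b}$.

Put $\Lambda(\lambda)=1$ in the Markov case, and $\Lambda(\lambda)=\log(2+1/\lambda)$ for the other Matérn kernels.

**Theorem 4.** *Let $k$ be a Matérn kernel and $Y$ any separable Banach space. Suppose that Assumptions 1 and 2 hold, and use iterated Tikhonov regularization of order $m\ge r+1/2$. If $\lambda\le1$ and $8b\kappa^2\mathcal N(\lambda)\le\delta n\lambda$, then with probability at least $1-\delta$,*
$$\|\hat f_{\mathbf z,\lambda}-f^*\|_q\le\frac c{\sqrt\delta}\left(\Lambda(\lambda)^{m+1}\lambda^{r+1/2}\|u\|_q+(\sigma+\|u\|_q)\sqrt{\frac{\mathcal N(\lambda)}n}\right).$$
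*The constant $c$ depends only on $k,d,b,m,r$ and the diameter of $X$.*

**Proof.** *Step 1: stability.* Write $\Lambda=\Lambda(\lambda)$ and
$$G=(\hat C+\lambda)^{-1},\qquad R=\lambda G=I-G\hat C,\qquad \eta=\|(C+\lambda)^{-1/2}(C-\hat C)\|_{HS}.$$
Independence gives $\mathbb E\eta^2\le b\kappa^2\mathcal N(\lambda)/n$. So the event $\mathcal E=\{\eta^2\le\lambda/4\}$ satisfies
$$\mathbb P(\mathcal E^c)\le\frac{4b\kappa^2\mathcal N(\lambda)}{n\lambda}.\tag{5}$$
We work on $\mathcal E$, where $C+\lambda\le2(\hat C+\lambda)$.

Theorem 1 with $\mu=\hat q/\lambda$ and $\rho=(q+\hat q)/(3\lambda)$ gives $[G]_{q+\hat q}\lesssim\Lambda$. By (1),
$$[(G\hat C)^jG]_{q+\hat q}\lesssim\Lambda^m\qquad(0\le j<m).\tag{6}$$
Since $g_\lambda(\hat C)=\sum_{j<m}(I-G\hat C)^jG$, for arbitrary labels we obtain
$$\|\hat f_{\mathbf z,\lambda}\|_q^2\lesssim\frac{\Lambda^{2m}}n\sum_i\beta(x_i)\|y_i\|^2.\tag{7}$$

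*Step 2: noise.* Apply Assumption 2 at each $x$ and integrate. The part of (2) due to the errors has conditional mean squared norm at most
$$\frac{\sigma^2b}n\operatorname{Tr}\big(C\,g_\lambda(\hat C)^2\hat C\big)\le\frac{\sigma^2bm^2}n\operatorname{Tr}(CG)\le\frac{2\sigma^2bm^2\mathcal N(\lambda)}n.\tag{8}$$

*Step 3: integer powers.* For $w\in L_2(q,Y)$, let $\hat Aw$ be the predictor computed from the labels $w(x_i)$. For $1\le j\le m$, the operator $(I-\hat A)L^j$ integrates against $q$ with the kernel of
$$R^mC^{j-1}=\lambda^jR^{m-j}(G\hat C)^{j-1}G+\sum_{i=0}^{j-2}R^m\hat C^i(C-\hat C)C^{j-2-i}.$$
By (6), the first term has absolute norm $\lesssim\Lambda^m\lambda^j$. For the other terms, write $R^m\hat C^i=\lambda G^{1/2}R^{m-1}\hat C^iG^{1/2}$. We have $\|C^{1/2}G^{1/2}\|\le\sqrt2$ and $\|G^{1/2}(C-\hat C)\|_{HS}\le\sqrt2\eta$, so (1) bounds each of them by a multiple of $\lambda\eta$. Hence
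$$\|(I-\hat A)L^jw\|_q\lesssim(\Lambda^m\lambda^j+\lambda\eta)\|w\|_q.\tag{9}$$
For $j=0$, inequality (7) gives $\mathbb E\,\mathbf 1_{\mathcal E}\|(I-\hat A)w\|_q^2\lesssim\Lambda^{2m}\|w\|_q^2$.

*Step 4: fractional powers.* If $r+1/2$ is an integer, (9) already bounds the bias. Otherwise write $r+1/2=j+\theta$ with $0\le j<m$ and $0<\theta<1$.

The operator $T_t=L(L+t)^{-1}$ has the kernel of $(C+t)^{-1}$. Theorem 1 with $\mu=\rho=q/t$ shows that its norm on $L_2(q,Y)$ is $\lesssim\Lambda(t)$. The formula $L^\theta=c_\theta\int_0^\infty t^{\theta-1}T_t\,dt$, with $c_\theta=\sin(\pi\theta)/\pi$, gives $L^\theta u=u_0+Lu_1$, where
$$u_0=c_\theta\int_0^\lambda t^{\theta-1}T_tu\,dt,\qquad u_1=c_\theta\int_\lambda^\infty t^{\theta-2}(u-T_tu)\,dt.$$
These integrals converge in $L_2(q,Y)$, and the identity follows from the scalar case by applying functionals on $Y$. Moreover,
$$\|u_0\|_q\lesssim\Lambda\lambda^\theta\|u\|_q,\qquad\|u_1\|_q\lesssim\Lambda\lambda^{\theta-1}\|u\|_q.$$
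Apply Step 3 to $f^*=L^ju_0+L^{j+1}u_1$, and use $\Lambda\lambda^\theta\lesssim1$. In both cases we get
$$\mathbb E\,\mathbf 1_{\mathcal E}\|(I-\hat A)f^*\|_q^2\lesssim\big(\Lambda^{2m+2}\lambda^{2r+1}+\mathbb E\eta^2\big)\|u\|_q^2.$$
The theorem follows from this bound, (5), (8) and Markov's inequality. ∎

**Corollary 5.** *Suppose in addition that Assumption 3 holds, and let $\lambda=n^{-\mathbf b/(2\mathbf br+\mathbf b+1)}$. Then*
$$\|\hat f_{\mathbf z,\lambda}-f^*\|_q=O_{\mathbb P}\Big((\log n)^{m+1}\,n^{-\frac{2\mathbf br+\mathbf b}{4\mathbf br+2\mathbf b+2}}\Big).$$
*In the Markov case, the logarithmic factor is absent.*

**Proof.** Since $r>0$, we have $\mathcal N(\lambda)/(n\lambda)\to0$, and Theorem 4 applies. ∎

**Remark.** The exponent is the one that Holzleitner et al. obtain for Hilbert outputs. When $\mu_i\asymp i^{-\mathbf b}$, it is minimax optimal already for scalar outputs and $p=q$ (Blanchard and Mücke, 2018). It is therefore optimal in every $Y$.

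The next result needs none of Assumptions 1–3. Its density argument is in the spirit of Stone (1977).

**Theorem 6.** *Use iterated Tikhonov regularization with $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. In the Markov case, (2) is universally consistent in every separable Banach space. If $Y$ is isomorphic to a Hilbert space, it is universally consistent for every universal kernel.*

**Proof.** Since $\mathcal N(\lambda)\le\kappa^2/\lambda$, (5) gives $\mathbb P(\mathcal E)\to1$. In the Markov case, (7) holds with $\Lambda=1$. The same is true in the Hilbert case, because $\|C^{1/2}g_\lambda(\hat C)\hat C^{1/2}\|\le\sqrt2m$ on $\mathcal E$, and scalar $L_2$ bounds extend to Hilbert-valued functions.

Let $\psi(x,y)$ be $Y$-valued and square integrable under the target law. Let $e_n[\psi]$ be the predictor computed from the labels $\psi(x_i,y_i)$, minus $\mathbb E(\psi\mid x)$. This is linear in $\psi$, and by (7),
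$$\mathbb E\,\mathbf 1_{\mathcal E}\|e_n[\psi]\|_q^2\lesssim\mathbb E_q\|\psi\|^2$$
uniformly in $n$. It suffices to prove that the left side tends to zero on a set with dense span.

Take $\psi=\psi_0v$ with $v\in Y$, where either $\psi_0$ is bounded and $\mathbb E(\psi_0\mid x)=0$, or $\psi_0=h(x)$ with $h\in\mathcal H$. In the first case, (8) applies. In the second, the error is $\|C^{1/2}R^mh\|\|v\|\le\sqrt{2\lambda_n}\|h\|\|v\|$. Finally, take $\psi(x,y)=y$. ∎

For Hilbert outputs, the rate is determined by $r$ and $\mathbf b$. We now show that this fails in the supremum norm. Put $a=\mathbf b(r+1/2)$, so that the exponent in Corollary 5 is $a/(2a+1)$.

**Theorem 7.** *For all $\mathbf b>1$ and $r>0$, there are $X$, $k$ and $p=q$ with $\mu_i\asymp i^{-\mathbf b}$ for which the following holds. Let $Y=C[0,1]$ and let $n$ be large. For every estimator $\hat f$, there is a distribution satisfying Assumptions 1 and 2 with $\|u\|_q=\sigma=1$ such that, with probability at least $1/8$,*
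$$\|\hat f-f^*\|_q\ge c\,(n\log n)^{-\frac{2a-1}{4a}}.$$
*The exponent $(2a-1)/(4a)$ is strictly smaller than $a/(2a+1)$.*

**Proof.** Let $X$ be the one-point compactification of a disjoint union of sets $X_j$, $j\ge4$, where $X_j$ has $N=2^j$ points. Spread a mass proportional to $j^{-2}$ uniformly over $X_j$. Let $e_t$, $t\in X_j$, be the indicators of the points, normalized in $L_2(q)$.

Let $W$ be the symmetric orthogonal Hadamard matrix with entries $\pm N^{-1/2}$. Define $L$ blockwise in the basis $(e_t)$ by
$$L^{r+1/2}=N^{-a}(2I+W).$$
Then $\mu_i\asymp i^{-\mathbf b}$. The kernel of $L$ is $O(j^2N^{1-\mathbf b})$ on $X_j\times X_j$ and zero elsewhere, so it is continuous.

Fix $j$. Embed $\ell_\infty^N$ isometrically in $C[0,1]$, and extend its coordinate functionals with norm one. For $\omega\in\{\pm1\}^{X_j}$, let $u^\omega$ have $t$-th coordinate $\omega_tWe_t$. All these coordinates have the same constant modulus on $X_j$, so $\|u^\omega\|_q=1$. Since $W^2=I$, the $t$-th coordinate of $f^\omega=L^{r+1/2}u^\omega$ is
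$$f_t^\omega=\omega_tN^{-a}(2We_t+e_t).$$

Add Gaussian noise with independent coordinates of variance $c_0/\log N$. For a small absolute constant $c_0$, Assumption 2 holds with $\sigma=1$. Flipping one sign changes the sample law by $O(nN^{-2a}\log N)$ in Kullback–Leibler divergence. Choose $N\asymp(n\log n)^{1/(2a)}$ so that the total variation distance is at most $1/2$.

Let $\hat\omega_t$ be the sign of the $t$-th coordinate of $\hat f(t)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the expected number of wrong signs is at least $N/4$ for some $\omega$. Hence at least $N/8$ signs are wrong with probability at least $1/8$. Each wrong sign contributes at least $N^{-2a}(1+2W_{tt})^2\ge N^{-2a}/4$ to the squared error, at its own point $t$. On this event the squared error is at least $N^{1-2a}/32$. ∎

**Remark.** For $1/(2\mathbf b)<r\le1/2$, the exponent in Theorem 7 is the exact worst case over kernels and Banach spaces. Take $m=1$. For any kernel, on $\mathcal E$ the bias operator $(I-\hat A)L^{r+1/2}$ has Hilbert–Schmidt norm at most
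$$\|C^{1/2}G^{1/2}\|_{HS}\,\lambda\|G^{1/2}C^r\|\le2\sqrt{\mathcal N(\lambda)}\,\lambda^{r+1/2}.$$
With $\lambda=n^{-1/(2r+1)}$, this bound, (5) and (8) give the rate $n^{-(2a-1)/(4a)}$.

## 5 Infinitely Smooth Kernels on an Interval

Theorem 6 allows Matérn kernels of arbitrarily high finite smoothness. At infinite smoothness, only its Hilbert part remains.

**Theorem 8.** *Let $k$ be a universal $C^\infty$ kernel on $X=[0,1]$, and suppose that $Y$ is not isomorphic to a Hilbert space. For every regularization family and every deterministic sequence $\lambda_n\to0$, there are $p=q$ and a continuous $f^*:X\to Y$ with $\sup\|f^*\|\le1$ such that, for noiseless labels,*
$$\limsup_{n\to\infty}\|\hat f_{\mathbf z,\lambda_n}-f^*\|_q=\infty\quad\text{almost surely}.$$

Together with Theorem 6, this characterizes the spaces isomorphic to a Hilbert space.

For a finitely supported probability measure $w$ on $\mathbb R$, let $\Pi_{w,D}$ be the orthogonal projection of $L_2(w)$ onto the polynomials of degree less than $D$. It is a matrix, so it also acts on $Y$-valued functions.

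**Lemma 9.** *If $Y$ is not isomorphic to a Hilbert space, then for every $K$ there are $w$, $D$ and a function $u$ with values in the unit ball of $Y$ such that $\|\Pi_{w,D}u\|_w>K$.*

The next lemma is a version of the flat limit of Driscoll and Fornberg (2002) and Barthelmé et al. (2023), in which some points stay fixed.

**Lemma 10.** *Let $k$ be as in Theorem 8. Fix $w$, $D$, a finite set $F\subset X$ and an open interval $U\subset X\setminus F$. There is $\bar x\in U$ with the following property. Put masses on $F\cup(\bar x+\epsilon\operatorname{supp}w)$, let $L_\epsilon$ be the corresponding integral operator, and let $\lambda=\epsilon^{2D-1}$. Suppose that $\epsilon\to0$ and that the masses tend to positive limits, proportional to $w$ on the second set. Then $L_\epsilon g_\lambda(L_\epsilon)\to I_F\oplus\Pi_{w,D}$ as matrices.*

**Proof of Theorem 8.** Start with $q_0=\delta_0$, $f^*(0)=0$ and $n_0=1$. At stage $j\ge1$, put $\alpha_j=2^{-j-1}/n_{j-1}$. Take $w,D,u$ from Lemma 9 with $K=j(j+2)/\sqrt{\alpha_j}$. Take $\bar x$ from Lemma 10 with $F=\operatorname{supp}q_{j-1}$ and $U=(2^{-j},2^{1-j})$.

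Form $q_j$ by moving mass $\alpha_j$ from $0$ to the cluster $\bar x+\epsilon\operatorname{supp}w$, distributed according to $w$. Set $f^*=u/j$ on this cluster.

For sample size $n$, choose $\epsilon=\lambda_n^{1/(2D-1)}$. The law of the empirical frequencies does not depend on $\epsilon$, and they converge in probability to the masses of $q_j$. The fitted values are $L_\epsilon g_\lambda(L_\epsilon)f^*$, computed with these frequencies. By Lemma 10, the $L_2(q_j,Y)$ norm of the predictor restricted to the cluster converges in probability to a number larger than $j+2$. Fix $n_j>n_{j-1}$, and the corresponding $\epsilon$, so that the cluster lies in $U$ and this norm exceeds $j+1$ with probability at least $1-2^{-j-1}$.

Let $q=\lim q_j$. Its support accumulates only at $0$, where $f^*$ tends to $0$. So $f^*$ extends piecewise linearly to a continuous function with values in the unit ball.

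The measures $q$ and $q_j$ agree on the $j$-th cluster. Their total variation distance is at most $\sum_{i>j}\alpha_i\le2^{-j-1}/n_j$. Hence, under $q$, the error at sample size $n_j$ exceeds $j$ with probability at least $1-2^{-j}$. The Borel–Cantelli lemma completes the proof. ∎

**Remark.** Theorem 8 does not cover data-driven choices of $\lambda$. We also do not know whether the logarithm in Theorem 1(i) can be removed. Its removal would extend Theorem 6 to all Matérn kernels.

## 6 Proofs of Auxiliary Results

**Proof of Lemma 2.** Let $c_s$ be the best constant over all matrix sizes, so that $c_0=0$. We bound $c_s$ in terms of $c_{s-1}$.

Let $E_t\subset\mathbb R^N$ be the span of the first $t$ coordinate vectors, and regard $A^{(t)}$ as a map on $E_t$. Let $P_t$ be the orthogonal projection onto $E_t\ominus\ker A^{(t)}$, with $P_N=0$. The kernels increase with $t$. Therefore
$$P_{t'}P_t=P_{t'}\quad\text{on }E_t\qquad(t\le t').\tag{10}$$
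Put $\vartheta=s/(s+1)$ and $t_0=0$. Let $t_{l+1}$ be the least $t>t_l$ with $\|P_t|_{E_{t_l}}\|\le\vartheta$. The intervals $I_l=\{t_l+1,\dots,t_{l+1}\}$ partition the indices.

*Off-diagonal blocks.* For $l>l'$, the block $I_l\times I_{l'}$ is a submatrix of the restriction of $A^{(t_l)}$ to $E_{t_{l'+1}}$. By (10), this restriction equals $A^{(t_l)}P_{t_l}\cdots P_{t_{l'+2}}$. Its norm is thus at most $\vartheta^{l-l'-1}$, and its rank is at most $s$. The entrywise absolute value of the block has norm at most $\sqrt s\,\vartheta^{l-l'-1}$. Summing over $l-l'$, these blocks contribute at most $\sqrt s(s+1)$.

*Diagonal blocks.* Let $I_l$ have at least two elements, and put $a=t_l$ and $e=t_{l+1}-1>a$. By minimality, some unit vector $\xi\in E_a$ has $\|P_e\xi\|>\vartheta$. Set
$$\zeta=\frac{P_e\xi}{\|P_e\xi\|^2},\qquad A'=A-(A\xi)\zeta^{\mathsf T}.$$
Then $\langle\zeta,\xi\rangle=1$ and $\|\zeta\|\le1/\vartheta$.

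For $a\le t\le e$, the corner of $A'$ is $A^{(t)}(I-Z)$, where $Zv=\langle\zeta,v\rangle\xi$ on $E_t$. Since $Z$ is a nonzero idempotent, $\|I-Z\|\le\|Z\|\le1/\vartheta$.

This corner annihilates $\ker A^{(t)}$, because that kernel is contained in $\ker A^{(e)}$ and so is orthogonal to $\zeta$. It also annihilates $\xi$, which lies outside $\ker A^{(t)}$ because $P_e\xi\ne0$. Its rank is therefore at most $s-1$. Consequently the block $I_l\times I_l$ of $A'$ contributes at most $c_{s-1}/\vartheta$.

On the same block, $(A\xi)\zeta^{\mathsf T}$ has norm at most $\|A^{(a)}\xi\|\|\zeta\|\le1/\vartheta$. It has rank at most one, so absolute values do not change its norm. We conclude that
$$c_s\le\sqrt s(s+1)+\frac{s+1}s(1+c_{s-1}).$$
Dividing by $s+1$ and iterating gives $c_s\le(s+1)\sum_{j=1}^s(\sqrt j+1/j)\le4s^{5/2}$. ∎

**Proof of Lemma 3.** Translate and dilate so that $\chi=\chi_0$. The norm of $\mathcal H$ becomes $h^{-\nu}\|\cdot\|_{(h)}$, where
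$$\|f\|_{(h)}^2=\int(h^2+|\xi|^2)^s|\hat f|^2=\langle Pf,f\rangle,\qquad P=(h^2-\Delta)^s.$$
In this proof, brackets denote the $L_2(\mathbb R^d)$ pairing, and all constants are uniform in $h\le h_0$.

*A Poincaré estimate.* Split a function as $F=F_{\rm lo}+F_{\rm hi}$ by cutting its Fourier transform at $|\xi|=1$. Then $\|F_{\rm hi}\|_{H^s}\lesssim\|F\|_{(h)}$, and $\|\partial^\alpha F_{\rm lo}\|_{L_2}\le\|F\|_{(h)}$ for $|\alpha|\ge s$.

Suppose that $F$ is orthogonal on a fixed ball $U$ to all polynomials of degree less than $s$. The corresponding moments of $F_{\rm lo}$ are then those of $-F_{\rm hi}$. The Poincaré inequality gives
$$\|F_{\rm lo}\|_{H^t(U)}\lesssim\|F\|_{(h)}\quad\text{for each fixed }t.\tag{11}$$

Choose open balls $U_1\supset\operatorname{supp}\chi$ and $U_2$, and $\tilde\chi\in C_c^\infty(U_2)$ equal to $1$ on $U_1$. Let $\mathcal H_0$ consist of the functions orthogonal on $U_2$ to the polynomials of degree less than $s$. For $f\in\mathcal H_0$, put $f_1=\tilde\chi f$ and $f_2=f-f_1$. By (11),
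$$\|f_1\|_{H^s}+\|f_2\|_{(h)}\lesssim\|f\|_{(h)}.\tag{12}$$
The Sobolev embedding, applied to $f_1$, proves (b).

*The commutators.* In the inner product of $\|\cdot\|_{(h)}$, the form of $B_j$ is $\langle P_jf,g\rangle$. Here $P_j=\sum_i(-1)^i\binom ji\chi^iP\chi^{j-i}$ is the $j$-fold commutator of $P$ with $\chi$. For $f,g\in\mathcal H_0$ we have $\chi f_2=\chi g_2=0$, and so
$$\langle P_jf,g\rangle=\langle P_jf_1,g_1\rangle+(-1)^j\langle\chi^jPf_2,g_1\rangle+\langle f_1,\chi^jPg_2\rangle.\tag{13}$$

Using a fixed smooth frequency cutoff, write $P=P'+P''$. The symbol of $P'$ vanishes on $|\xi|\le1$, and that of $P''$ is supported in $|\xi|\le2$. The operator $P''$ is uniformly bounded from $\|\cdot\|_{(h)}$ into every $H^t$.

The symbols of $P'$ form a bounded set in $S^{2s}_{1,0}$. We use two facts of the symbolic calculus (Stein, 1993, Chapter VI). Each commutator with $\chi$ lowers the order by one, and $P'$ is smoothing between separated supports.

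The first fact gives $\|P_jf_1\|_{H^{j-s}}\lesssim\|f_1\|_{H^s}$. Next, $P'f_2=P'(f_2)_{\rm hi}$. The function $(f_2)_{\rm hi}$ is controlled in $H^s(\mathbb R^d)$. On $U_1$ it equals $-(f_2)_{\rm lo}$, so by (11) it is controlled in every $H^t(U_1)$. The second fact now gives $\|\chi^jPf_2\|_{H^{j-s}}\lesssim\|f\|_{(h)}$. Thus (13) implies
$$|\langle P_jf,g\rangle|\lesssim\|f\|_{(h)}\|g_1\|_{H^{s-j}}+\|f_1\|_{H^{s-j}}\|g\|_{(h)}.$$

For functions supported in $U_2$, the embedding $H^s\to H^{s-j}$ has singular values $O(n^{-j/d})$, as Fourier series on a larger cube show. By (12), the form of $B_j$ therefore has norm $O(n^{-j/d})$ on a subspace of codimension at most $n+\operatorname{codim}\mathcal H_0$. The operator $B_j$ differs from its compression to this subspace by an operator of rank at most twice the codimension. This proves (a). ∎

**Proof of Lemma 9.** *Step 1: Haar matrices.* Index rows by $\omega\in\{\pm1\}^J$ and columns by sign words $v$ of length $|v|<J$. Put $H_{\omega v}=2^{(|v|-J)/2}\omega_{|v|+1}$ if $\omega$ begins with $v$, and $H_{\omega v}=0$ otherwise. The columns are orthonormal. For $y_1,\dots,y_J\in Y$ and $a_v=2^{-|v|/2}y_{|v|+1}$, we have
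$$\|a\|_{\ell_2(Y)}^2=\sum_j\|y_j\|^2,\qquad\|Ha\|_{\ell_2(Y)}^2=\mathbb E_\omega\Big\|\sum_j\omega_jy_j\Big\|^2,\qquad H^{\mathsf T}Ha=a.$$
Kwapień (1972) proved that the first two quantities are uniformly equivalent only if $Y$ is isomorphic to a Hilbert space. Hence, for some $J$, one of the partial isometries $T\in\{H,H^{\mathsf T}\}$ satisfies $\|Ta\|_{\ell_2(Y)}>2K$ for some unit vector $a=(a_i)_{i=1}^N\in\ell_2(Y)$. We may assume that every $a_i\neq0$.

*Step 2: Cauchy matrices.* We use a Cantor set and points in its gaps, a configuration that appears in the two-weight example of Lacey et al. (2012). Put $z_\omega=\sum_{j\le J}\omega_j\eta^j$ and $t_v=\sum_{j\le|v|}v_j\eta^j$. As $\eta\to0$,
$$\frac{2^{(|v|-J)/2}\eta^{|v|+1}}{z_\omega-t_v}\to H_{\omega v}.$$
So $T$ is a limit of matrices $T_0=(c_ld_i/(z_l-t_i))_{l,i}$ with distinct real nodes, $c_l>0$ and $d_i\ne0$.

*Step 3: doubling the nodes.* Fix $T_0$, and define
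$$\Omega_l=\prod_i(z_l-t_i)^2,\qquad\Omega_i'=\prod_{j\ne i}(t_i-t_j)^2,\qquad\gamma_i=\frac2{d_i\|a_i\|\Omega_i'}.$$
For small $\tau>0$, give mass $\|a_i\|^2/2$ to each of $t_i^-=t_i$ and $t_i^+=t_i+\tau\gamma_i$. Give mass $(\tau c_l/\Omega_l)^2$ to $z_l$. The total mass tends to $1$ as $\tau\to0$. Let $w$ be the normalized measure, and let $D=2N$.

For a polynomial $P$ of degree less than $D$, Lagrange interpolation at the points $t_i^\pm$ gives
$$\frac{\tau P(z_l)}{\Omega_l}=\sum_i\frac{P(t_i^+)-P(t_i^-)}{\gamma_i\Omega_i'(z_l-t_i)}+O(\tau)\max_{i,\pm}|P(t_i^\pm)|.$$
Pass to orthonormal coordinates by multiplying each value by the square root of its mass. Let $\xi_i^\pm$ be the coordinates at $t_i^\pm$, and put $(Q\xi)_i=(\xi_i^+-\xi_i^-)/\sqrt2$, so that $QQ^{\mathsf T}=I$. The last formula says that the polynomials form the graph of a matrix $Z=T_0Q+O(\tau)$.

Set $u(t_i^\pm)=\pm a_i/\|a_i\|$ and $u(z_l)=0$. In these coordinates, $u=(Q^{\mathsf T}a,0)$. Its projection onto the graph has second component $Z(I+Z^{\mathsf T}Z)^{-1}Q^{\mathsf T}a$. Let $\tau\to0$ and then $T_0\to T$. Since $TQ$ is a partial isometry, this component tends to $Ta/2$, whose norm exceeds $K$. ∎

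**Proof of Lemma 10.** Since $k$ is smooth, every $f\in\mathcal H$ is smooth, with $\|f^{(j)}\|_\infty\lesssim\|f\|_{\mathcal H}$ for each $j$. Let $\mathcal H_F$ consist of the functions vanishing on $F$. By universality, these take arbitrary values on any finite subset of $U$.

Let $D'\le D$ be maximal such that $f\mapsto(f^{(j)}(\bar x))_{j<D'}$ maps $\mathcal H_F$ onto $\mathbb R^{D'}$ for some $\bar x\in U$. Suppose that $D'<D$. Choose $f_1,\dots,f_{D'}\in\mathcal H_F$ whose Wronskian has no zero on some subinterval. By maximality, the Wronskian of $f_1,\dots,f_{D'},f$ vanishes there for every $f\in\mathcal H_F$. All of $\mathcal H_F$ then solves one linear differential equation of order $D'$ on that subinterval, which is impossible. So $D'=D$, and the values on $F$ and the derivatives of order less than $D$ at $\bar x$ can be prescribed together.

Let $S_\epsilon f$ be the vector of values of $f$ on $F\cup(\bar x+\epsilon\operatorname{supp}w)$, and let $V=\mathbb R^F\oplus\operatorname{ran}\Pi_{w,D}$. Taylor's formula gives
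$$\operatorname{dist}(S_\epsilon f,V)\lesssim\epsilon^D\|f\|_{\mathcal H}.$$
Prescribing values and derivatives gives a linear map $v\mapsto f_v$ on $V$ with
$$\|f_v\|_{\mathcal H}\lesssim\epsilon^{1-D}|v|,\qquad|S_\epsilon f_v-v|\lesssim\epsilon|v|.$$
Hence $S_\epsilon$ has $\dim V$ singular values $\gtrsim\epsilon^{D-1}$, and the corresponding left singular vectors lie within $O(\epsilon)$ of $V$. Its other singular values are $\lesssim\epsilon^D$. These bounds are uniform for masses near their limits.

The two groups of eigenvalues of $L_\epsilon=S_\epsilon S_\epsilon^*$ are therefore $\gtrsim\lambda/\epsilon$ and $\lesssim\lambda\epsilon$. The function $tg_\lambda(t)$ tends to $1$ on the first group and to $0$ on the second. So $L_\epsilon g_\lambda(L_\epsilon)$ tends to the orthogonal projection onto $V$, which is $I_F\oplus\Pi_{w,D}$. ∎
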